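\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bo}{\hfill$\Box$}
\newcommand{\rav}{\stackrel{\triangle}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Which rates of convergence of values\\ force a uniform value in dynamic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two-person zero-sum dynamic games with payoffs in $[0,1]$, observed
play, and countably supported transitions. Suppose that the values for the
horizon $T$ (or the discount rate $1/T$, or a power density of scale $T$) lie
within $\eta(T)$ of their limit, uniformly in the state. Here $\eta$ decreases
to zero and $T\eta(T)\geq1$ is nondecreasing. We show that each player has one
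strategy that loses at most a constant times
$\big(\int_N^\infty\eta(t)\,dt/t\big)^{1/3}$ on all horizons $n\geq N$ at once.
For every such $\eta$ we construct a deterministic game in which this bound,
truncated at $1$, is attained up to a constant factor, although the values for
all densities bounded by $1/T$ lie within $\eta(T)$ of the limit. Thus such a
rate forces a uniform value if and only if the integral converges. For discounted
values, the sufficiency of this condition is due to Mertens and Neyman. For
discounted values and $\eta(t)\geq t^{-1/2}$, we show that it remains necessary
among differential games and among stochastic games with six states and compact
action sets. For one player and finite-horizon values, the exact condition is
weaker by a logarithmic factor.

\medskip
{\bf MSC2020} 91A25, 91A15, 91A23, 49L20, 40E05

{\bf Keywords:} uniform value, asymptotic value, Dini condition, dynamic
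programming principle, stochastic games, differential games
\end{abstract}

\section*{Introduction}

This paper is about the gap between two notions of the long-run value of a
zero-sum dynamic game.

Let the running payoff be averaged with a probability density on the half-line,
and let the time scale of the density grow. The limit of the values, if there is
one, is the \emph{asymptotic value}. Tauberian theorems state that uniform
convergence in the state for uniform densities is equivalent to uniform
convergence for exponential ones; see \cite{LS,OV} for one player and
\cite{Z16,Kh18} for two. Khlopin \cite{Kh} added power densities to this list.
Using only the dynamic programming principle, he showed that convergence for any
of the three families carries over to the dilations of every piecewise
continuous density.

In these theorems a player may choose a new strategy for each time scale. The
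\emph{uniform value} requires one strategy that is nearly optimal on all long
horizons. The existence of such a strategy is left aside in \cite{Kh}, and it
does not follow from uniform convergence, even for one player \cite{MS,LM}. The
main general sufficient condition is that of Mertens and Neyman \cite{MN}. In a
stochastic game with discounted values $v_\lambda$, it asks that for each
$\alpha<1$ there be a sequence $\lambda_i\to0$ with
$\lambda_{i+1}\geq\alpha\lambda_i$ and
$\sum_i\|v_{\lambda_{i+1}}-v_{\lambda_i}\|<\infty$. In particular, it holds if
the distance from $v_{1/T}$ to the limit is at most $\eta(T)$, where $\eta$ is
monotone and satisfies the Dini condition
\begin{equation}\label{dini}
 \int_1^\infty\frac{\eta(t)}{t}\,dt<\infty .
\end{equation}

Several questions remain. Does a slower rate suffice? Can the same condition be
imposed on the finite-horizon values? Can convergence for a larger class of
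densities replace a good rate? How much does a player lose by not knowing the
horizon?

We answer these questions for games with bounded payoffs, observed play and
countably supported transitions, and for rates $\eta\downarrow0$ such that
$t\eta(t)\geq1$ is nondecreasing. In the worst game with rate $\eta$, the best
single strategy loses, over the horizons $n\geq N$, an amount of exact order
$$\min\Big\{1,\Big(\int_N^\infty\frac{\eta(t)}{t}\,dt\Big)^{1/3}\Big\}.$$
The order is the same for uniform, exponential and power densities. It does not
improve even if the rate is assumed for all bounded densities at once. In each
case, therefore, \eqref{dini} is exactly the condition under which a rate forces
a uniform value. The upper bound refines the method of \cite{MN}. The lower bound
comes from a game in which a player can cheaply prepare for any given density
but must pay each time he revises his plan.

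Section~\ref{general} describes the model, and Section~\ref{main} states the two
main theorems. Section~\ref{appli} treats stochastic games, differential games
and the one-player case, where the threshold is different. The assumptions are
discussed in Section~\ref{discuss}. Sections~\ref{pr1}--\ref{pr4} contain the
proofs.

\section{General setting}\label{general}

We write $\rav$ for equality by definition and $\|\cdot\|$ for the supremum norm
over states.

\subsection*{The dynamic system}
A \emph{game} consists of
\begin{itemize}
\item a nonempty set $\Omega$ of states;
\item nonempty sets of moves, $\mathcal L(\omega)$ for the first player and
$\mathcal M(\omega,l)$ for the second, where $\omega\in\Omega$ and
$l\in\mathcal L(\omega)$;
\item for each triple $(\omega,l,m)$, a countably supported probability
distribution on $[0,1]\times\Omega$.
\end{itemize}
At step $k\geq1$, in state $z_{k-1}$, the first player chooses $l$, and the
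second, knowing $l$, chooses $m$. The payoff $g_k$ and the next state $z_k$ are
then drawn from the corresponding distribution. The first player maximizes.

A strategy assigns a countably supported lottery over moves to each history of
states, moves and payoffs. It is \emph{pure} if all these lotteries are
degenerate. An initial state $z_0=\omega$ and strategies $\sigma,\tau$ of the two
players define an expectation $\E^\omega_{\sigma\tau}$. Only countably many finite
histories have positive probability, so no questions of measurability arise. Put
$G_n\rav g_1+\dots+g_n$.

\subsection*{Densities and values}
A \emph{density} is a probability density on $[0,\infty)$. For a density
$\varrho$ put
$$c[\varrho]\rav\sum_{k\geq1}g_k\int_{k-1}^k\varrho(t)\,dt,\qquad
\V[\varrho](\omega)\rav\sup_\sigma\inf_\tau\E^\omega_{\sigma\tau}\,c[\varrho].$$
As in \cite{Kh}, let
$\varrho^h_{\rm shift}(t)\rav\varrho(t+h)/\int_h^\infty\varrho$ whenever the
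denominator is positive. For $T,\gamma>0$, the uniform, exponential and power
densities of scale $T$ are
$$\varpi_T(t)=\frac{1_{[0,T]}(t)}{T},\qquad
\pi_{1/T}(t)=\frac{e^{-t/T}}{T},\qquad
\vartheta_{\gamma,T}(t)=\frac1T\Big(1+\frac{\gamma t}{T}\Big)^{-1-1/\gamma}.$$

\subsection*{The dynamic programming principle}
For every $h\in\mathbb N$ with $\int_h^\infty\varrho>0$,
\begin{equation}\label{dpp}
\V[\varrho](\omega)=\sup_\sigma\inf_\tau\E^\omega_{\sigma\tau}
\Big[\sum_{k\leq h}g_k\int_{k-1}^k\varrho
+\int_h^\infty\varrho\cdot\V[\varrho^h_{\rm shift}](z_h)\Big].
\end{equation}
The supremum may be restricted to pure strategies that depend only on the step
and the current state. The same formula holds with $\inf_\tau\sup_\sigma$ and pure
$\tau$. For densities of bounded support all this is backward induction. The
general case follows by truncation, since a change of the weights changes a value
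by at most the $\ell^1$ norm of the change.

\subsection*{The uniform value}
Fix $U_*:\Omega\to[0,1]$. The losses of the two players on the horizons $n\geq N$
are
\begin{align*}
\mathcal E_1(N)&\rav\sup_\omega\,\inf_\sigma\,\sup_{\tau,\ n\geq N}
\big(U_*(\omega)-\E^\omega_{\sigma\tau}G_n/n\big),\\
\mathcal E_2(N)&\rav\sup_\omega\,\inf_\tau\,\sup_{\sigma,\ n\geq N}
\big(\E^\omega_{\sigma\tau}G_n/n-U_*(\omega)\big).
\end{align*}
\begin{definition}
The function $U_*$ is the uniform value if
$\lim_{N\to\infty}\mathcal E_i(N)\leq0$ for $i=1,2$.
\end{definition}
This definition is uniform in the initial state. Each counterexample below fails
at one fixed initial state, so it also refutes the state-by-state version.

We shall use the following consequence of summation by parts. If
$\E G_n\geq an-b$ for all $n$, then for all nonincreasing summable weights
$\mu_k\geq0$
\begin{equation}\label{abel}
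\E\sum_k\mu_kg_k=\sum_n(\mu_n-\mu_{n+1})\,\E G_n\geq a\sum_k\mu_k-b\mu_1 .
\end{equation}

\subsection*{Rates}
\begin{definition}
A rate is a nonincreasing function $\eta:(0,\infty)\to(0,\infty)$, tending to
zero at infinity, such that $t\eta(t)$ is nondecreasing and at least $1$.
\end{definition}
A rate is locally Lipschitz. Put
$$I(T)\rav\int_T^\infty\frac{\eta(t)}{t}\,dt\in(0,\infty].$$
The identity $TI(T)=\int_1^\infty Tu\,\eta(Tu)\,u^{-2}\,du$ shows that
\begin{equation}\label{reg}
\eta(T)\leq I(T),\qquad T\mapsto TI(T)\ \text{ is nondecreasing}.
\end{equation}

\section{Main result}\label{main}

For a rate $\eta$, a game and a function $U_*:\Omega\to[0,1]$, consider the
following conditions, each required for all $T>0$:
\begin{description}
\item[$(u)$] $\|\V[\varpi_T]-U_*\|\leq\eta(T)$;
\item[$(e)$] $\|\V[\pi_{1/T}]-U_*\|\leq\eta(T)$;
\item[$(p)$] $\|\V[\vartheta_{\gamma,T}]-U_*\|\leq\eta(T)$, where $\gamma>0$ is
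fixed;
\item[$(c)$] $\|\V[\varrho]-U_*\|\leq\eta(T)$ for every density $\varrho\leq1/T$.
\end{description}
Condition $(c)$ implies the other three. Put $A\rav\max\{18,2+2\gamma\}$ in case
$(p)$ and $A\rav18$ in the other cases.

\begin{theorem}\label{upper}
Let a rate $\eta$ satisfy \eqref{dini}, and let a game satisfy $(u)$, $(e)$ or
$(p)$. Then for every $N\in\mathbb N$ the first player has a pure strategy
$\sigma$ such that, for all $\omega$, all $\tau$ and all nonincreasing densities
$\varrho$,
\begin{align}
\E^\omega_{\sigma\tau}\,c[\varrho]&\geq
U_*(\omega)-A\,I(N)^{1/3}\Big(1+\frac{N\varrho(0)}2\Big),\label{g1}\\
\E^\omega_{\sigma\tau}\liminf_{n\to\infty}\frac{G_n}{n}&\geq
U_*(\omega)-A\,I(N)^{1/3}.\label{g2}
\end{align}
The symmetric statement holds for the second player. In particular,
$\mathcal E_i(N)\leq\frac32A\,I(N)^{1/3}$ for $i=1,2$, and $U_*$ is the uniform
value.
\end{theorem}

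\begin{theorem}\label{lower}
For every rate $\eta$ there are a deterministic game satisfying $(c)$ and a state
$\omega_0$ such that, for every $N\in\mathbb N$ and every strategy $\sigma$, pure
or not,
$$\sup_{\tau,\ n\geq N}\big(U_*(\omega_0)-\E^{\omega_0}_{\sigma\tau}G_n/n\big)
\geq10^{-6}\min\{1,I(N)^{1/3}\}.$$
\end{theorem}

These theorems are proved in Sections~\ref{pr1} and~\ref{pr2}. Together they give
the following.

\begin{corollary}\label{cor}
Fix a rate $\eta$ and any one of the conditions $(u)$, $(e)$, $(p)$, $(c)$. All
games that satisfy this condition have a uniform value if and only if
\eqref{dini} holds. For every $N$, the supremum of $\mathcal E_1(N)$ over these
games lies between $10^{-6}\min\{1,I(N)^{1/3}\}$ and
$\min\{1,\frac32A\,I(N)^{1/3}\}$.
\end{corollary}

For example, a rate equal to $t^{-\alpha}$ for large $t$, where $0<\alpha\leq1$,
gives a worst-case loss of order $N^{-\alpha/3}$. A rate equal to
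$(\ln t)^{-\alpha}$ for large $t$ forces a uniform value exactly when $\alpha>1$.

\section{Uniform values in various game settings}\label{appli}

\subsection{Stochastic games}

Consider a stochastic game with simultaneous moves, payoffs in $[0,1]$, and
observed states and actions. Assume one of the following:
\begin{itemize}
\item the action sets are finite and the transitions are countably supported;
\item the state set is finite, the action sets are compact metric spaces, and
the payoffs and transitions are continuous.
\end{itemize}
Here $\V[\varrho]$ denotes the value in behavior strategies.

\begin{theorem}\label{stoch}
Let $\eta$ be a rate.

1) If \eqref{dini} and one of $(u)$, $(e)$, $(p)$ hold, then both players have
behavior strategies with the guarantees of Theorem~\ref{upper}.

2) If \eqref{dini} fails and $\eta(t)\geq t^{-1/2}$ for all $t$, then some game
with six states, action sets $[0,1/4]$ and continuous transitions satisfies $(e)$
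and has no uniform value. Its payoff depends only on the state, and in each state
at most one player affects the transition.
\end{theorem}

\noindent\underline{Proof of part 1).}
Take the finitely supported mixed actions of the first player as $\mathcal L$ and
the actions of the second as $\mathcal M$, and record the last actions in the
state. The one-step operator of this game is the Shapley operator, so the values
are unchanged. The pure strategy of Theorem~\ref{upper} is a behavior strategy of
the original game. With finitely many states it is Borel, since it switches among
countably many Markov strategies by a Borel rule (see Section~\ref{pr1}). Its
guarantees hold against all pure replies, hence against all replies. For the
second player, exchange the roles and replace $g$ by $1-g$. \bo

\medskip
Part 2) is proved in Section~\ref{pr3}. Under $(e)$, the existence of the uniform
value in part 1) is a case of the Mertens--Neyman theorem \cite{MN}. Part 2) shows
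that their theorem cannot be extended to any slower rate, even with finitely many
states. Games of this class with no asymptotic value at all were first constructed
by Vigeral \cite{Vig}.

\subsection{Differential games}

Let $\dot x=f(x,a,b)$ in $\mathbb R^d$, with controls in compact sets $\mathbb A$
and $\mathbb B$ and running payoff $g(x,a,b)$. Assume that $f$ and $g$ are
continuous and uniformly Lipschitz in $x$. Let $\Omega\subset\mathbb R^d$ be a set
that no trajectory leaves, and let $0\leq g\leq1$ on it. The Isaacs condition is
not assumed. Put
$$\V[\varrho](x_0)\rav\sup_\alpha\inf_b\int_0^\infty\varrho(t)\,
g\big(x(t),\alpha[b](t),b(t)\big)\,dt,\qquad x_0\in\Omega,$$
where $b$ runs over Borel controls and $\alpha$ over nonanticipating strategies.

\begin{theorem}\label{diff}
Let $\eta$ be a rate.

1) If \eqref{dini} and one of $(u)$, $(e)$, $(p)$ hold, then for all
$N\in\mathbb N$ and $x_0\in\Omega$ there is a nonanticipating strategy $\alpha$
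such that, for all $b$ and all $T\geq N$,
$$\frac1T\int_0^Tg\big(x(t),\alpha[b](t),b(t)\big)\,dt\geq
U_*(x_0)-2A\,I(N)^{1/3}.$$

2) If \eqref{dini} fails and $\eta(t)\geq t^{-1/2}$ for all $t$, then there is a
differential game on a five-dimensional simplex, linear in the state and
satisfying the Isaacs condition, for which $(e)$ holds but, for some $x_0$ and
$\varepsilon>0$, no nonanticipating strategy guarantees $U_*(x_0)-\varepsilon$ on
all long horizons.
\end{theorem}

\noindent\underline{Proof of part 1).}
Let one step last one unit of time. Take the nonanticipating strategies on
$[0,1)$ as $\mathcal L$, the controls on $[0,1)$ as $\mathcal M$, and the integral
of $g$ as the payoff of the step. By the dynamic programming principle for
differential games (\cite{ES}, \cite[Sect.~3.2]{Kh}), the two games have the same
values for densities that are constant on each $[k-1,k)$. Averaging a
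nonincreasing density $\varrho\leq1/T$ over these intervals moves it by at most
$1/T\leq\eta(T)$ in $L^1$. So the discrete game satisfies the same condition with
the rate $2\eta$.

Its pure strategies are nonanticipating strategies. Theorem~\ref{upper}, applied
with $\varrho=\varpi_{\lfloor T\rfloor}$, bounds the loss by
$\frac32A(2I(N))^{1/3}+1/N$. We may assume $I(N)\leq1$. Then
$1/N\leq I(N)\leq I(N)^{1/3}$, and the sum is at most $2A\,I(N)^{1/3}$. \bo

\medskip
Part 2) is proved in Section~\ref{pr3}. It was shown in \cite{KhU} that, when the
values converge uniformly, the uniform optimality of a given strategy transfers
between Ces\`aro and Abel means. Part 1) provides such strategies.

\subsection{One player}

Let all the sets $\mathcal M(\omega,l)$ be singletons. Then the threshold is
different, and convergence for all nonincreasing densities suffices at any rate.

\begin{theorem}\label{one}
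1) In a one-player game, $U_*$ is the uniform value (in randomized strategies) if
and only if $\|\V[\varrho]-U_*\|\to0$ as $\varrho(0)\to0$ over nonincreasing
densities.

2) Let $\eta$ be a rate. All one-player games that satisfy $(u)$ have a uniform
value if and only if
\begin{equation}\label{dini1}
\int_1^\infty\frac{\eta(t)}{t\,\ln(1+1/\eta(t))}\,dt<\infty .
\end{equation}
\end{theorem}

The proof is in Section~\ref{pr4}. For instance, a finite-horizon rate equal to
$1/(\ln t\,\ln\ln t)$ for large $t$ forces a uniform value for one player but not
for two. Sufficient conditions of a different kind, based on compactness, are
given in \cite{R11}.

\section{Discussion of the conditions}\label{discuss}

The regularity required of a rate costs nothing in the existence statement.
Suppose the errors are bounded by a nonincreasing function $\eta_0\leq1$ that
satisfies \eqref{dini}. Then $\eta(t)=(1+\int_0^t\eta_0)/t$ is a rate, dominates
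$\eta_0$, and satisfies \eqref{dini}.

Condition \eqref{dini} characterizes rates, not individual games. If $U_*$ is
constant, for example, repeating a nearly optimal strategy for one long horizon
gives a uniform value at any rate. The difficulty arises only when $U_*$ can
drift along the play.

The exponent $1/3$ has a simple origin. A restart at scale $T$ may lower $U_*$ by
about $\eta(T)$. A player who concedes $\delta$ per step recovers this in
$T\eta/\delta$ steps. During these steps he puts about $\eta/\delta$ of $U_*$ at
risk, and after them he can safely change the scale only by a factor $1+\delta$.
The total at risk over all scales above $N$ is thus $I(N)/\delta^2$, which
balances $\delta$ when $\delta^3=I(N)$. A related trade-off between regret and the
number of switches occurs in online optimization \cite{CYLK}. We prove that the
exponent is optimal only in the class of all games of Section~\ref{general}. For
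finite-state games and for differential games we prove only the necessity of
\eqref{dini}.

The monotonicity of $\varrho$ in \eqref{g1} cannot be replaced by smallness of its
total variation. There is a finite stochastic game, so one with a power rate,
whose values do not converge to the asymptotic value along some densities of
vanishing variation \cite{Zgen}.

Uniform convergence for uniform densities does not imply convergence for all
nonincreasing densities \cite{Z18}. By Theorem~\ref{one}, for one player this is
the only obstacle to a uniform value. By Theorem~\ref{lower}, for two players it
is not. In the proof of that theorem the second player acts as if the horizon were
random and revealed gradually, as in the uncertain duration processes of Neyman
and Sorin \cite{NS}.

\section{Proof of Theorem~\ref{upper}}\label{pr1}

We treat the first player. For the second, replace $g$ and $U_*$ by $1-g$ and
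$1-U_*$, and use \eqref{dpp} with $\inf_\tau\sup_\sigma$.

As in \cite{BF,MN}, the player adjusts his time scale to the accumulated surplus,
and a corrected value is a submartingale. Here the play proceeds in blocks, and
the concession per step varies with the scale and is paid for by the correction
itself.

\subsection*{Step 1. The scale functions}
Put
$$\delta(t)\rav I(t)^{1/3},\qquad\Lambda(t)\rav A\delta(t),\qquad
s(t)\rav\frac A3\int_0^t\frac{\eta(u)}{\delta(u)^2}\,du .$$
By \eqref{reg}, $\eta(u)/\delta(u)^2\leq\delta(u)\leq(t/u)^{1/3}\delta(t)$ for
$u\leq t$. Hence $s$ is finite and strictly increasing, and
\begin{equation}\label{sL}
s(t)\leq\frac{t\Lambda(t)}2,\qquad\Lambda'(t)=-\frac{s'(t)}t .
\end{equation}

Call a scale $T$ \emph{active} if $\Lambda(T)\leq1$. In Steps 1--3 we fix an
active $T$ and write $\eta,\delta$ for $\eta(T),\delta(T)$. Thus
$\delta\leq1/A\leq1/18$ and $1/T\leq\eta\leq\delta^3$. The block length
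$h=h(T)\rav\lceil T\eta/\delta\rceil$ satisfies
\begin{equation}\label{h}
T\eta/\delta\leq h\leq2T\eta/\delta\leq T/2 .
\end{equation}
On $[T,2T]$ we have $\eta(t)\geq\eta/2$ and
$2^{-1/3}\delta\leq\delta(t)\leq\delta$. On $[T/2,T]$ we have $\eta(t)\geq\eta$
and $\delta\leq\delta(t)\leq2^{1/3}\delta$. Therefore
\begin{equation}\label{loc}
s'(t)\geq\frac{3\eta}{\delta^2},\qquad
\frac{\Lambda(T)}2\leq\Lambda(t)\leq2\Lambda(T)\qquad\forall t\in[T/2,2T].
\end{equation}
In particular,
\begin{equation}\label{sh}
s(T)\geq\frac{3T\eta}{2\delta^2}\geq h .
\end{equation}

\subsection*{Step 2. One block}
Let $(\varrho_S)_{S>0}$ be the family of densities in the assumed condition. Put
$\beta=0$, $1$ or $1+\gamma$ in case $(u)$, $(e)$ or $(p)$ respectively, so that
$2\beta\leq A$. For $0\leq t\leq S/2$,
$$1-\beta t/S\leq S\varrho_S(t)\leq1,\qquad
(\varrho_S)^t_{\rm shift}=\varrho_{S'},$$
where $S'$ equals $S-t$, $S$ or $S+\gamma t$. In every case $S'\geq S/2$.

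Take $S=\lceil T\rceil$ and $t=h$. By \eqref{dpp}, from each state $\omega$ the
first player has a pure Markov strategy, depending only on $(\omega,S,h)$, such
that against every $\tau$
$$\E\Big[\frac{G_h}S+\int_h^\infty\varrho_S\cdot\V[\varrho_{S'}](z_h)\Big]
\geq\V[\varrho_S](\omega)-\eta(S)\geq U_*(\omega)-2\eta .$$
Here $\V[\varrho_{S'}]\leq U_*+\eta(T/2)\leq U_*+2\eta$. Moreover,
$$\int_h^\infty\varrho_S-\Big(1-\frac hS\Big)\leq\frac{\beta h^2}{2S^2}
\leq\frac{2\beta\eta^2}{\delta^2}\leq2\beta\delta\eta\leq\eta .$$
Finally, $|G_h-hU_*(z_h)|\,(1/T-1/S)\leq h/T^2\leq\eta$. Altogether,
\begin{equation}\label{block}
\E\Big[U_*(z_h)+\frac{G_h-hU_*(z_h)}T\Big]\geq U_*(\omega)-6\eta .
\end{equation}

\subsection*{Step 3. Changing the scale}
After the block, define the new scale $T^+$ by
$$s(T^+)=s(T)+D,\qquad D\rav G_h-hU_*(z_h)+h\Lambda(T)/2 .$$
We have $|D|\leq3h/2\leq3T\eta/\delta$. By \eqref{loc}, $T^+$ exists and
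$|T^+-T|\leq\delta T$. For $t$ between $T$ and $T^+$ we then have
$|1/t-1/T|\leq2\delta/T$, so \eqref{sL} gives
$$\Lambda(T)-\Lambda(T^+)=\int_T^{T^+}\frac{s'(t)}t\,dt
\geq\frac DT-\frac{3\delta h}T .$$
Put $Y\rav U_*(\omega)-\Lambda(T)$ and $Y^+\rav U_*(z_h)-\Lambda(T^+)$. Using
\eqref{block} and $\eta\leq\delta h/T$, we get
\begin{equation}\label{sub}
\E Y^+-Y\geq\Big(\frac A2-3-6\Big)\frac{\delta h}T\geq0 .
\end{equation}
Also, $\Lambda(T^+)\geq\Lambda(T)/2$ by \eqref{loc}, so on every play
\begin{equation}\label{acc}
G_h-hY^+\geq s(T^+)-s(T).
\end{equation}

\subsection*{Step 4. The strategy}
If $\Lambda(N)>1$, there is nothing to prove. Otherwise put $T_0=N$ and
$Y_0=U_*(\omega)-\Lambda(N)$, and define blocks $j=0,1,\dots$ as follows.
\begin{itemize}
\item If $T_j$ is active, block $j$ lasts $h(T_j)$ steps and is played as in
Step~2. Then $T_{j+1}$ and $Y_{j+1}$ are the quantities $T^+$ and $Y^+$ of Step~3.
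\item If $T_j$ is not active, block $j$ consists of one arbitrary move, and
$T_{j+1}=T_j$, $Y_{j+1}=Y_j$. In this case $Y_j<0$.
\end{itemize}
By \eqref{sub} and \eqref{loc}, against any $\tau$ the sequence $(Y_j)$ is a
submartingale with values in $[-2,1]$, with respect to the histories at the starts
of the blocks.

Let $j(k)$ be the number of the block that contains step $k$, and put
$y_k\rav Y_{j(k)+1}$. Since $j(k)+1\leq k$ is a stopping time, $\E y_k\geq Y_0$.

Over a complete block $j$, the sum of $g_k-y_k$ is at least $s(T_{j+1})-s(T_j)$.
For an active block this is \eqref{acc}, and for an inactive one it follows from
$y_k<0$. Over an initial part of an active block $j$, the sum is at least
$-h(T_j)\geq-s(T_j)$, by \eqref{sh}. Summing over blocks and using \eqref{sL}, we
obtain on every play
\begin{equation}\label{path}
G_n\geq\sum_{k\leq n}y_k-s(N)\geq\sum_{k\leq n}y_k-\frac{N\Lambda(N)}2
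\qquad\forall n\in\mathbb N .
\end{equation}
Thus $\E G_n\geq nY_0-N\Lambda(N)/2$, and \eqref{abel} gives \eqref{g1}.

The submartingale converges almost surely to some $Y_\infty$ with
$\E Y_\infty\geq Y_0$, and $y_k\to Y_\infty$. So \eqref{path} also gives
\eqref{g2}. \bo

\section{Proof of Theorem~\ref{lower}}\label{pr2}

\subsection*{Step 1. The game}
The game is a deterministic relative of the Big Match \cite{BF}. The second player
owes a debt $y$ and chooses the payments. The first player sets the interest rates
in advance, and pays a toll to change them.

A \emph{plan} is a sequence $p=(p_1,p_2,\dots)$ of nonnegative numbers. It
\emph{has scale} $T$ if $p_i\leq2/T$ for all $i\leq T/2$. A state is a pair
$(y,p)$, where $y\in[0,1]$ and $p$ is a plan. Step $k$ runs as follows.
\begin{itemize}
\item The first player either keeps the current plan, with toll $c_k=0$, or names
some $T>0$ and installs a plan of scale $T$, with toll $c_k=\eta(T)$. Put
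$\tilde y_k\rav\max\{y_{k-1}-c_k,0\}$.
\item The first entry of the plan now in force is denoted by $a_k$ and removed
from the plan.
\item The second player chooses the payoff $g_k\in[0,1]$, subject to
$$y_k\rav\tilde y_k+a_k(\tilde y_k-g_k)\in[0,1].$$
\end{itemize}
The admissible payoffs form a closed interval that contains $\tilde y_k$. Put
$U_*(y,p)\rav y$ and $\omega_0\rav(1/2,(0,0,\dots))$.

Given weights $\mu_k\geq0$, put $r_k\rav1-\mu_1-\dots-\mu_k$ and, as long as
$r_k>0$, put $\theta_k\rav\mu_k/r_k$. Since $r_{k-1}=r_k(1+\theta_k)$, the loss
$\ell_k\rav r_{k-1}y_{k-1}-r_ky_k-\mu_kg_k$ satisfies
\begin{equation}\label{id}
\ell_k=r_{k-1}(y_{k-1}-\tilde y_k)+r_k(a_k-\theta_k)(g_k-\tilde y_k).
\end{equation}

\subsection*{Step 2. Condition $(c)$}
By always choosing $g_k=\tilde y_k$, the second player keeps all payoffs at most
$y_0$. So $\V[\varrho]\leq U_*$ for every density $\varrho$.

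Let $\varrho\leq1/T$ have unbounded support, and put $\mu_k=\int_{k-1}^k\varrho$.
For $k\leq T/2$ we have $r_k\geq1/2$, so the plan $(\theta_k)$ has scale $T$. Let
the first player install it at step $1$ and keep it. Summing \eqref{id} gives
$y_0-c[\varrho]\leq\eta(T)$. For bounded support, apply this to
$(1-\epsilon)\varrho+\epsilon\pi_{1/T}$ and let $\epsilon\to0$. Thus $(c)$ holds.

\subsection*{Step 3. Choice of constants}
Fix $N$, $\sigma$ and $\varepsilon$ such that
\begin{equation}\label{hyp}
\E^{\omega_0}_{\sigma\tau}G_n\geq n(1/2-\varepsilon)\qquad
\forall\tau,\ \forall n\geq N .
\end{equation}
Put $\kappa\rav\min\{1,I(N)^{1/3}\}/32$. It suffices to prove that
$\varepsilon\geq\kappa/10240$.

Increasing $N$ preserves \eqref{hyp}. With $\kappa$ now fixed, we may therefore
assume that
\begin{equation}\label{N}
\eta(N)\leq\kappa/128,\qquad I(N)>2\kappa^3 .
\end{equation}
Indeed, let $N'\geq N$ be the least integer with $\eta(N')\leq\kappa/128$. If
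$N'=N$, the second inequality holds by the definition of $\kappa$. Otherwise
$I(N')\geq\eta(N')\geq\eta(N'-1)/2>\kappa/256>2\kappa^3$.

Put $q\rav1/(1-\kappa^2)$, so that $\ln q\leq2\kappa^2$. By \eqref{reg} and
\eqref{N},
$$\sum_{j\geq1}\eta(64Nq^{j-1})\geq\frac{I(64N)}{\ln q}
\geq\frac{I(N)}{128\kappa^2}>\frac{\kappa}{64}.$$
Fix $K$ such that the sum of the first $K$ terms exceeds $\kappa/64$.

\subsection*{Step 4. Random weights}
Let $\xi=(\xi_1,\dots,\xi_K)$ be independent fair signs. Define
$$M_0\rav\frac1{16N},\quad M_j\rav M_{j-1}(1+\kappa\xi_j),\quad
e_j\rav\eta\Big(\frac1{M_{j-1}}\Big),\quad
w_j\rav\Big\lceil\frac{e_j}{\kappa M_{j-1}}\Big\rceil .$$
Let $J$ be the largest $j\leq K$ with $e_1+\dots+e_j\leq\kappa/64$. The numbers
$e_j,w_j$ and the event $\{j\leq J\}$ depend only on $\xi_1,\dots,\xi_{j-1}$.

Divide the first $\nu\rav N+w_1+\dots+w_J$ steps into blocks $0,1,\dots,J$ of
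lengths $N,w_1,\dots,w_J$. Put $\mu_k=M_j$ in block $j$. Since $e_j\geq M_{j-1}$,
we have $w_jM_{j-1}\leq2e_j/\kappa$. Hence
\begin{equation}\label{mass}
\mu_1+\dots+\mu_\nu\leq\frac1{16}+\frac4\kappa\cdot\frac\kappa{64}=\frac18 .
\end{equation}

Both $M_j/M_0$ and $q^{-j}M_0/M_j$ are positive martingales with mean $1$. By the
maximal inequality, with probability at least $1/2$ neither ever exceeds $4$. On
this event $\eta(64Nq^{j-1})\leq e_j\leq\eta(N)\leq\kappa/128$ for all $j$. So
$J<K$ and $e_1+\dots+e_J>\kappa/64-e_{J+1}\geq\kappa/128$. Consequently,
\begin{equation}\label{sume}
\E(e_1+\dots+e_J)\geq\kappa/256 .
\end{equation}

For each $\xi$ define a pure strategy $\tau_\xi$. At a step $k\leq\nu$ it chooses
the largest admissible payoff if $a_k\geq\theta_k$, and the smallest otherwise.
After step $\nu$ it chooses $g_k=\tilde y_k$. By \eqref{id}, $\ell_k\geq0$ for
$k\leq\nu$.

From now on we draw $\xi$ and let $\sigma$ play against $\tau_\xi$. The play up to
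the end of block $j$, together with $\xi_1,\dots,\xi_j$, is independent of the
later signs. We estimate in two ways the expectation of
$$L\rav\sum_{k\leq\nu}\ell_k
=\sum_{k\leq\nu}\mu_k\Big(\frac12-g_k\Big)+r_\nu\Big(\frac12-y_\nu\Big).$$

\subsection*{Step 5. The expected loss is at most $\varepsilon$}
Let $S_j$ be the sum of $1/2-\varepsilon-g_k$ over block $j$, with $S_j=0$ for
$j>J$. Optional stopping gives $\E[M_jS_j]=\E[M_JS_j]$. Therefore
$$\E\sum_{k\leq\nu}\mu_k\Big(\frac12-\varepsilon-g_k\Big)
=\E\Big[M_J\Big(\nu\Big(\frac12-\varepsilon\Big)-G_\nu\Big)\Big]\leq0 .$$
For the last inequality, condition on $\xi$ and apply \eqref{hyp} with
$\tau=\tau_\xi$ and $n=\nu\geq N$.

After step $\nu$ all payoffs are at most $y_\nu$. Letting $n\to\infty$ in
\eqref{hyp}, we get $\E[y_\nu\mid\xi]\geq1/2-\varepsilon$, and so
$\E[r_\nu(1/2-\varepsilon-y_\nu)]\leq0$. Adding the two inequalities gives
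\begin{equation}\label{up}
\E L\leq\varepsilon .
\end{equation}

\subsection*{Step 6. Each block is costly with probability one half}
Fix the history at the start of a block $j$ with $1\leq j\leq J$, and write
$M=M_{j-1}$. For a step $k$ of this block, let $\theta_k^\pm$ be the value of
$\theta_k$ when $\xi_j=\pm1$. Then
$$\theta_k^-\geq(1-\kappa)M,\qquad\theta_k^+-\theta_k^-\geq2\kappa M .$$
Consider the plan inherited from the previous block. Its entry for step $k$ is at
distance at least $\kappa M$ from one of $\theta_k^\pm$. So we can select a sign
for which this happens on at least half of the steps of the block. Let $B_j$ be
the event that $\xi_j$ equals this sign. Its conditional probability is $1/2$.

We claim that on $B_j$, whatever the first player does,
\begin{equation}\label{cost}
\sum_{k\in\,\text{block }j}\big(c_k+|a_k-\theta_k|\big)\geq e_j/4 .
\end{equation}
If he names some $T<4/M$ during the block, the toll is at least
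$\eta(4/M)\geq e_j/4$. Suppose that he does not. Since $w_j\leq1/(32M)$, every plan
installed during the block gives $a_k\leq M/2\leq\theta_k-\kappa M$ for as long as
it is used in the block. So $|a_k-\theta_k|\geq\kappa M$ on at least half of the
steps, whichever plan is in force. The sum is then at least
$w_j\kappa M/2\geq e_j/2$. This proves \eqref{cost}.

\subsection*{Step 7. Conclusion}
Put $Z\rav\sum_{j=1}^Je_j1_{B_j}\leq\kappa/64$. We show that $L\geq Z/20$ on every
play. This is clear if $L>1/8$, so let $L\leq1/8$.

For $k\leq\nu$ we have $r_ky_k=1/2-\sum_{i\leq k}(\ell_i+\mu_ig_i)$, and
$r_{k-1}\tilde y_k\geq r_{k-1}y_{k-1}-\ell_k$ by \eqref{id}. Together with
\eqref{mass}, this shows that $y_k$ and $\tilde y_k$ lie in $[1/4,4/7]$. So each
toll is paid in full. Also, the constraint $y_k\in[0,1]$ does not bind, which means
that $g_k\in\{0,1\}$ and $|g_k-\tilde y_k|\geq1/4$. Now \eqref{id} gives
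$$\ell_k\geq\frac78\Big(c_k+\frac14|a_k-\theta_k|\Big)
\geq\frac15\big(c_k+|a_k-\theta_k|\big),$$
and $L\geq Z/20$ follows from \eqref{cost}.

Finally, by \eqref{up} and \eqref{sume},
$$\varepsilon\geq\frac{\E Z}{20}=\frac{\E(e_1+\dots+e_J)}{40}
\geq\frac{\kappa}{10240}.$$
The theorem is proved. \bo

\section{Proof of part 2) of Theorems~\ref{stoch} and~\ref{diff}}\label{pr3}

\subsection*{Step 1. The game}
We take two copies of the four-state game in \cite[Sect.~2.2]{Rtut}, with
intervals as action sets, and make the first player pay for moving between them.
We use payoffs $\pm1$ and prove $(e)$ with $5\eta$ in place of $\eta$. The change
$g\mapsto1/2+g/5$ then gives the required game.

There are two absorbing states $\pm^*$ and four states $(\pm,o)$ with a
\emph{label} $o\in\{1,-1\}$. The payoff of a step is $\pm1$, according to the sign
of the state in which the step begins. Put $\chi_o(x)\rav\max\{0,o\sin\ln x\}$.
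\begin{itemize}
\item In $(+,o)$ the second player chooses $x'\in[0,1/4]$. The state moves to
$(-,o)$ with probability $x'$ and to $+^*$ with probability $x'^2$.
\item In $(-,o)$ the first player chooses $x\in[0,1/4]$. The state moves to
$(+,o)$ with probability $x$, to $-^*$ with probability $x^2(1+\chi_o(x))$, and to
$(-,-o)$ with probability $x^2\chi_o(x)/\eta(x^{-2})$.
\end{itemize}
Otherwise the state does not change. The last probability is at most $x$, because
$\eta(t)\geq t^{-1/2}$. So the transitions are well defined and extend continuously
by zero to $x=0$. Let $U_*=\pm1$ at $\pm^*$ and $U_*=0$ elsewhere.

For $b\in(0,1/4]$, put $F_b(\pm^*)\rav\pm1$ and $F_b(\pm,o)\rav\pm b/(1+b)$. For a
function $F$ on the states and one step from $z$ to $z^+$, put
$$Q_b[F]\rav b^2\big(g(z)-F(z)\big)+\E F(z^+)-F(z).$$
Direct computation shows that $Q_b[F_b]=0$ in the absorbing states and that
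\begin{equation}\label{Q}
(1+b)\,Q_b[F_b]=
\begin{cases}(x'-b)^2&\text{in }(+,o),\\
-(x-b)^2-x^2\chi_o(x)&\text{in }(-,o).\end{cases}
\end{equation}
If $\mu_k=r_{k-1}-r_k=b^2r_k$, then, conditionally on the past and the moves at
step $k$,
\begin{equation}\label{tel}
\E\big[\mu_kg_k+r_kF(z_k)-r_{k-1}F(z_{k-1})\big]=r_kQ_b[F].
\end{equation}

\subsection*{Step 2. Condition $(e)$}
The weights of $\pi_{1/T}$ have this form with $b^2=e^{1/T}-1$. If $b>1/4$, then
$T<17$ and $5\eta(T)\geq1$, so there is nothing to prove.

Let $b\leq1/4$; then $b^{-2}\geq T/2$. The constant action $x'=b$ gives
$\V[\pi_{1/T}]\leq F_b$, by \eqref{Q} and \eqref{tel}.

At most one label $o$ has $\chi_o(b)>0$. Obtain $F$ from $F_b$ by subtracting
$\eta(b^{-2})$ in the two states with that label, and let the first player always
choose $x=b$. Passing from $F_b$ to $F$ lowers $Q_b$ in no state. In $(-,o)$ it
raises $Q_b$ by at least $b^2\chi_o(b)$, through the change of label. Hence
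$Q_b[F]\geq0$ everywhere, and $\V[\pi_{1/T}]\geq F$. Thus
$$\|\V[\pi_{1/T}]-U_*\|\leq b+\eta(b^{-2})\leq2\eta(b^{-2})\leq4\eta(T).$$

\subsection*{Step 3. There is no uniform value}
Put $b_j\rav e^{-\pi(j+1/2)}$ and $\eta_j\rav\eta(b_j^{-2})$. Since \eqref{dini}
fails, $\sum_j\eta_j=\infty$. For large $i$, choose $i'$ such that
$1/100\leq\eta_i+\dots+\eta_{i'}\leq1/50$. Form consecutive blocks $j=i,\dots,i'$
of lengths $\lceil\eta_j/b_j^2\rceil\leq2\eta_j/b_j^2$, with $\nu$ steps in all.
The second player uses the action $b(k)=b_j$ in block $j$, and $b(k)=b_{i'}$ after
step $\nu$. Note that $\sum_{k\leq\nu}b(k)^2\leq1/25$.

Define $r_0=1$, $r_k=r_{k-1}/(1+b(k)^2)$ and $\mu_k=b(k)^2r_k$. These weights are
nonincreasing, sum to $1$, and satisfy $\mu_1\leq b_i^2$. Put
$d_k\rav(x_k-b(k))^2+x_k^2\chi_o(x_k)$ if step $k$ begins in $(-,o)$, and
$d_k\rav0$ otherwise. Let $\Delta\rav\E\sum_{k\leq\nu}d_k$.

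Start from $(+,1)$ and sum \eqref{tel} with $F=F_{b(k)}$. The initial term and the
changes of $b(k)$ each contribute at most $b_i$, and $r_k/(1+b(k))\geq1/2$ for
$k\leq\nu$. So
$$\E\sum_k\mu_kg_k\leq2b_i-\Delta/2 .$$
Suppose that for each $\varepsilon>0$ some strategy guarantees $-\varepsilon$ from
$(+,1)$ on all horizons beyond some $N$. For this strategy, \eqref{abel} gives
$\Delta\leq2(\varepsilon+Nb_i^2+2b_i)$. Thus $\Delta$ can be made arbitrarily
small, with $i$ arbitrarily large. Three estimates show that this is impossible.

\emph{Absorption.} Its probability at step $k$ is at most $4d_k+4b(k)^2$. So its
probability during the first $\nu$ steps is at most $4\Delta+4/25$.

\emph{Changes of label.} Since $\eta$ is a rate,
$x^2\eta(b^{-2})/\eta(x^{-2})\leq\max\{x^2,b^2\}$. So at a step of block $j$,
$\eta_j$ times the probability of a change is at most
$\chi_o(x_k)\max\{x_k^2,b_j^2\}\leq2d_k$. If $H_j$ is the number of changes in
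block $j$, then $\E\sum_j\eta_jH_j\leq2\Delta$.

\emph{Wrong labels.} Call $o$ \emph{wrong} in block $j$ if $\chi_o(b_j)=1$. Exactly
one label is wrong in each block, and it alternates with $j$. In the state $(-,o)$
with wrong $o$, putting $u=x_k/b_j$, we have
$$\frac{d_k}{b_j^2+b_jx_k}=\frac{(u-1)^2+u^2\max\{0,\cos\ln u\}}{1+u}\geq\frac1C$$
for an absolute constant $C$. Within the block, the exits from $(+,o)$ exceed the
entries by at most one. So $b_j$ times the expected time in $(+,o)$ is at most $1$
plus the expected sum of $x_k$ over the steps in $(-,o)$. Let $W_j$ be the time
spent with the wrong label in block $j$. It follows that
$$\E\sum_jb_j^2W_j\leq\sum_jb_j+C\Delta\leq2b_i+C\Delta .$$

Put $X_j\rav\eta_jH_j+b_j^2W_j$, and suppose that there is no absorption in the
first $\nu$ steps. In any two consecutive blocks, either the label changes or one
whole block is spent with the wrong label. Hence $X_j+X_{j+1}\geq\eta_{j+1}$ for
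$i\leq j<i'$. Summing and taking expectations,
$$\Big(\frac{21}{25}-4\Delta\Big)\cdot\frac12\Big(\frac1{100}-\eta_i\Big)
\leq(2+C)\Delta+2b_i .$$
This is false for small $\Delta$ and large $i$. Theorem~\ref{stoch} is proved. \bo

\subsection*{Step 4. The differential game}
Read the transition probabilities above as jump intensities. Let the state of the
differential game be a distribution on the six states, evolving by the forward
Kolmogorov equation. Each player's control is a point of $[0,1/4]^2$, with one
action for each label. The running payoff and $U_*$ are extended linearly. The
right-hand side is a sum of two terms, each involving the control of only one
player, so the Isaacs condition holds.

In every estimate above, one player uses a control fixed in advance. The reply of
the other is then also a function of time, and the trajectory is the law of a
time-inhomogeneous Markov chain. Put $r(t)=\exp(-\int_0^tb^2)$ and $\mu=b^2r$. Then
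\eqref{tel} becomes
$$\frac d{dt}\Big(\int_0^t\mu\,\E g+r(t)\,\E F(z_t)\Big)=r(t)\,\E Q_b[F],$$
where $\E F(z^+)-F(z)$ in $Q_b$ is read as the generator applied to $F$. Step~2 now
applies with $b^2=1/T$. Step~3 applies with the same blocks and with integrals in
place of sums, since the expected number of jumps of each kind is the expected
integral of its intensity. Theorem~\ref{diff} is proved. \bo

\section{Proof of Theorem~\ref{one}}\label{pr4}

The ``only if'' direction of part 1) follows from \eqref{abel}, applied to $g$ and
to $1-g$. In Steps 1--3, the functions $v_n\rav\V[\varpi_n]$ converge uniformly to
$U_*$, so only $\mathcal E_1$ needs attention.

\subsection*{Step 1. Concatenation}
For every strategy, \eqref{dpp} gives $(n+k)v_{n+k}(\omega)\geq k\,\E v_k(z_n)$.
Letting $k\to\infty$, we get $\E U_*(z_n)\leq U_*(\omega)$. Also,
$\E G_{2h}\leq hv_h(\omega)+h\,\E v_h(z_h)$. So, if $\|v_h-U_*\|\leq\epsilon$,
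\begin{equation}\label{keep}
\E G_{2h}\geq2h\big(U_*(\omega)-2\epsilon\big)\quad\Longrightarrow\quad
\E U_*(z_h)\geq U_*(\omega)-6\epsilon .
\end{equation}

It suffices to find $h_j\in\mathbb N$ and $\epsilon_j,R_j\geq0$, with
$\sum_j\epsilon_j<\infty$ and $R_{j+1}/h_j\to0$, such that for all $j$ and $\omega$
some strategy satisfies
\begin{equation}\label{conc}
\E U_*(z_{h_j})\geq U_*(\omega)-6\epsilon_j,\qquad
\E G_n\geq n\big(U_*(\omega)-6\epsilon_j\big)-R_j\quad\forall n\leq h_j .
\end{equation}
Indeed, play these strategies in turn for $h_i,h_{i+1},\dots$ steps. Then for all
$n$
$$\E G_n\geq n\Big(U_*(\omega)-6\sum_{j\geq i}\epsilon_j
-\sup_{j\geq i}\frac{R_{j+1}}{h_j}\Big)-R_i ,$$
and we may take $i$ large.

\subsection*{Step 2. Sufficiency in part 1)}
Put $\epsilon_j=2^{-j}$. Choose increasing integers $N_j$ such that
$\|\V[\varrho]-U_*\|\leq\epsilon_j$ for all nonincreasing $\varrho\leq1/N_j$. Put
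$h_j=jN_{j+1}$ and $R_j=N_j$.

By Kuhn's theorem, the vectors $(\E G_n/n)_{N_j\leq n\leq2h_j}$ attainable from
$\omega$ form a convex set. Every convex combination of the corresponding densities
$\varpi_n$ is nonincreasing and at most $1/N_j$. By the minimax theorem, some
strategy therefore has $\E G_n\geq n(U_*(\omega)-2\epsilon_j)$ for all
$n\in[N_j,2h_j]$. With \eqref{keep}, this gives \eqref{conc}.

\subsection*{Step 3. Sufficiency in part 2)}
Put $\psi(x)\rav x/\ln(1+1/x)$; this function increases. Take $T_0$ with
$\eta(T_0)\leq1/4$. The function $t\sqrt{\eta(t)}$ is continuous and strictly
increases to infinity, so we can define $T_{j+1}\geq2T_j$ by
$T_{j+1}\sqrt{\eta(T_{j+1})}=T_j$. Put $\epsilon_j=\eta(T_j)$. Then
$$\int_{T_j}^{T_{j+1}}\frac{\psi(\eta(t))}t\,dt
\geq\frac{\psi(\epsilon_{j+1})}2\ln\frac1{\epsilon_{j+1}}
\geq\frac{\epsilon_{j+1}}4 ,$$
so $\sum_j\epsilon_j<\infty$ by \eqref{dini1}.

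Put $h_j=\lceil T_j\rceil$ and $R_j=6h_j\epsilon_j$. Then
$R_{j+1}/h_j\leq12\sqrt{\epsilon_{j+1}}\to0$. By $(u)$, some strategy has
$\E G_{2h_j}\geq2h_j(U_*(\omega)-2\epsilon_j)$. For $n\leq h_j$,
$$\E G_{2h_j}-\E G_n\leq(2h_j-n)\,\E v_{2h_j-n}(z_n)
\leq(2h_j-n)\big(U_*(\omega)+\epsilon_j\big).$$
Hence $\E G_n\geq nU_*(\omega)-R_j$. With \eqref{keep}, this gives \eqref{conc}.

\subsection*{Step 4. Necessity in part 2)}
Suppose that \eqref{dini1} fails. We use a ``wait, then collect'' construction of
the kind found in \cite{MS,LM,Z18}. A state is a number $y\in[0,1]$ together with a
sequence of zeros and ones. At any step the player may name some $T\geq1$. Then $y$
becomes $\max\{y-\eta(T),0\}$, and the sequence is replaced by
$\lceil T\eta(T)\rceil$ zeros, then $\lceil T\rceil$ ones, then zeros forever. The
payoff of each step is $y/3$ times the first entry of the sequence, and this entry
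is removed. Naming $T$ at the first step shows that
$y/3-\eta(T)\leq\V[\varpi_T]\leq y/3$; for $T<1$ this is trivial. So $(u)$ holds
with $U_*=y/3$.

Define a nonincreasing function $\phi$ by
$$\phi(t)\rav\inf\big\{\psi(\eta(T)):\ T\geq1,\
T\eta(T)\leq\max\{t,\eta(1)\}\big\},$$
and put $\mu_k=\phi(k)/k$. The ones obtained by naming $T$ come after at least
$T\eta(T)$ steps, so their total weight is at most
$$\phi\big(T\eta(T)\big)\ln\big(1+2/\eta(T)\big)\leq2\eta(T).$$
They yield a positive payoff only if the toll $\eta(T)$ was paid in full, and such
tolls sum to at most $1$. Hence $\sum_k\mu_kg_k\leq1$ on every play.

On the other hand, $\phi(T\eta(T))=\psi(\eta(T))$ wherever $T\eta(T)$ has a
positive derivative. The substitution $t=T\eta(T)$ gives
\begin{align*}
\int_{\eta(1)}^\infty\frac{\phi(t)}t\,dt
&\geq\int_1^\infty\psi(\eta(T))\Big(\frac1T+\frac{\eta'(T)}{\eta(T)}\Big)dT\\
&=\int_1^\infty\frac{\psi(\eta(T))}T\,dT-\int_0^{\eta(1)}\frac{\psi(x)}x\,dx
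=\infty .
\end{align*}
Thus $\sum_k\mu_k=\infty$. By \eqref{abel}, applied to truncations of $(\mu_k)$, no
strategy guarantees a positive amount on all long horizons. Since $U_*=1/3$ when
$y=1$, there is no uniform value. \bo

\begin{thebibliography}{99}

\bibitem{BF} D. Blackwell, T. S. Ferguson, The Big Match, Ann. Math. Statist. 39
(1968), 159--163.

\bibitem{CYLK} L. Chen, Q. Yu, H. Lawrence, A. Karbasi, Minimax regret of
switching-constrained online convex optimization: no phase transition, Advances in
Neural Information Processing Systems 33 (2020).

\bibitem{ES} L. C. Evans, P. E. Souganidis, Differential games and representation
formulas for solutions of Hamilton--Jacobi--Isaacs equations, Indiana Univ. Math.
J. 33 (1984), 773--797.

\bibitem{Kh} D. V. Khlopin, Asymptotics of values in dynamic games on large
intervals, St. Petersburg Math. J. 31 (2020), 157--179; arXiv:1706.08150.

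\bibitem{Kh18} D. V. Khlopin, Tauberian theorem for value functions, Dyn. Games
Appl. 8 (2018), 401--422.

\bibitem{KhU} D. V. Khlopin, One simple remark concerning the uniform value,
arXiv:1804.08967.

\bibitem{LM} E. Lehrer, D. Monderer, Discounting versus averaging in dynamic
programming, Games Econ. Behav. 6 (1994), 97--113.

\bibitem{LS} E. Lehrer, S. Sorin, A uniform Tauberian theorem in dynamic
programming, Math. Oper. Res. 17 (1992), 303--307.

\bibitem{MN} J.-F. Mertens, A. Neyman, Stochastic games, Int. J. Game Theory 10
(1981), 53--66.

\bibitem{MS} D. Monderer, S. Sorin, Asymptotic properties in dynamic programming,
Int. J. Game Theory 22 (1993), 1--11.

\bibitem{NS} A. Neyman, S. Sorin, Repeated games with public uncertain duration
process, Int. J. Game Theory 39 (2010), 29--52.

\bibitem{OV} M. Oliu-Barton, G. Vigeral, A uniform Tauberian theorem in optimal
control, arXiv:1004.4174.

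\bibitem{R11} J. Renault, Uniform value in dynamic programming, J. Eur. Math. Soc.
13 (2011), 309--330.

\bibitem{Rtut} J. Renault, A tutorial on zero-sum stochastic games,
arXiv:1905.06577.

\bibitem{Vig} G. Vigeral, A zero-sum stochastic game with compact action sets and
no asymptotic value, Dyn. Games Appl. 3 (2013), 172--186.

\bibitem{Z16} B. Ziliotto, A Tauberian theorem for nonexpansive operators and
applications to zero-sum stochastic games, Math. Oper. Res. 41 (2016), 1522--1534.

\bibitem{Zgen} B. Ziliotto, General limit value in zero-sum stochastic games, Int.
J. Game Theory 45 (2016), 353--374.

\bibitem{Z18} B. Ziliotto, Tauberian theorems for general iterations of operators:
applications to zero-sum stochastic games, Games Econ. Behav. 108 (2018), 486--503.

\end{thebibliography}

\end{document}
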